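# A General Lower Bound on the Query Complexity in Terms of Discounted Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a learner who must identify a hidden concept using equivalence queries and arbitrary further queries with at most $k$ answers. Klasner and Simon bounded the required number of queries from below in terms of the capacity function. Their bound is nearly attained by the powerset, but it can be constant for classes of arbitrarily large query complexity. We prove a lower bound in terms of decision trees whose leaves are discounted by the factor $k/(k+1)$ per level. It is never smaller than the bound of Klasner and Simon or that of Auer and Long, and it also holds for randomized learners. It determines the query complexity of *every* concept class, for *every* $k$, up to a factor of $2.73$ and one additional query. As $k$ grows, the factor tends to $2$, which is optimal for this bound. If queries are charged according to their number of answers, the factor tends to $1$. Finally, we show that two special cases of the bound are tight up to an additive constant.

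**Key words:** Lower bounds; Query learning; Capacity function; Decision trees; Littlestone dimension.

# 1 Introduction

## 1.1 Exact Learning, Query Complexity and Query Cost

We work in Angluin's model [1]. Let $X$ be a finite set of *instances* and $\mathcal C\subseteq 2^X$ a nonempty *concept class*. A learner tries to identify a *target* $C\in\mathcal C$ by questioning a truthful oracle. There are two kinds of queries.

**Equivalence Query (EQ)** The learner names any hypothesis $M\subseteq X$. The oracle says "YES" if $M=C$, and otherwise returns a *counterexample* $x\in M\Delta C$.

**Auxiliary Query** This is any question about $C$ with finitely many possible answers. A membership query (MQ) has two answers. Our upper bounds use questions of the form "which block of this partition of $\mathcal C$ contains the target?".

The *version space* $\mathcal V$ consists of the concepts compatible with the answers given so far, and learning is complete when $|\mathcal V|=1$. Fix an integer $k\ge2$. As in [9], $R_k(\mathcal C)$ is the optimal worst-case number of queries for a deterministic learner who may use EQs and all auxiliary queries with at most $k$ answers. We write $R_{EQ}$ and $R_{EQ,MQ}$ when only the indicated types are allowed.

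We also use a finer way of counting, in which an EQ has *cost* $1$ and an auxiliary query with $j\ge2$ answers has cost $\log_k j$. Let $R_k^*(\mathcal C)$ be the optimal worst-case cost. Then $R_k^*(\mathcal C)\le R_k(\mathcal C)\le R_{EQ}(\mathcal C)$.

A learner with *budget* $q$ spends at most $q$ in every run and then outputs a guess, which may be wrong. A *randomized* learner with budget $q$ is a distribution over deterministic ones.

## 1.2 Combinatorial Measures of Complexity

Let $\mathcal V\sqcap Y=\{C\cap Y\mid C\in\mathcal V\}$. The *capacity function* is $\Phi_{\mathcal V}(m)=\max_{|Y|=m}|\mathcal V\sqcap Y|$. Put
$$\Phi_t(m)=\sum_{i=0}^t\binom mi,\qquad N_k(m)=\max_{0\le t\le m}k^{-t}\Phi_t(m)\ge1 .$$
The quantity studied by Klasner and Simon is
$$K_k(\mathcal V)=\max_{0\le m\le|X|}\Big(\log_k\Phi_{\mathcal V}(m)+\min_{0\le t\le m}\big(t-\log_k\Phi_t(m)\big)\Big)=\log_k\max_{Y\subseteq X}\frac{|\mathcal V\sqcap Y|}{N_k(|Y|)}.\tag{1}$$

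A *tree* is a finite rooted tree in which each inner node has two children and is labeled by an instance. A set $M\subseteq X$ determines a path from the root to a leaf: at a node labeled $x$, go right if $x\in M$ and left otherwise. For a node $v$, let $|v|$ be its depth and $\mathcal V_v$ the set of concepts in $\mathcal V$ that reach it. We say that $\mathcal V$ *shatters* the tree if every $\mathcal V_v$ is nonempty.

Littlestone [10] showed that $R_{EQ}(\mathcal V)$ is the largest depth of a complete shattered tree. The largest number of leaves of a shattered tree of depth at most $m$ is denoted by $\tau_{\mathcal V}(m)$. This is the thicket shatter function of Bhaskar [4], and it satisfies $\tau_{\mathcal V}(m)\ge\Phi_{\mathcal V}(m)$.

Throughout the paper,
$$\lambda=\frac k{k+1},\qquad \alpha_k=\log_k\frac{2k}{k+1}.$$
With $T$ ranging over the trees shattered by $\mathcal V$, and $v$ over the leaves of $T$, we define
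$$W_k(\mathcal V)=\max_T\sum_v\lambda^{|v|},\qquad B_k(\mathcal V)=\log_k\max_T\sum_v\lambda^{|v|}\,k^{K_k(\mathcal V_v)} .$$
We set $W_k(\emptyset)=0$. Since $T$ may be a single leaf, and since $K_k\ge0$,
$$B_k(\mathcal V)\ge\max\{K_k(\mathcal V),\ \log_kW_k(\mathcal V)\}.\tag{2}$$

## 1.3 New Results and Related Work

Maass and Turán [11] found classes of VC-dimension $d$ that can be learned with $\log_2(4/3)\,d+o(d)$ EQs and MQs. Auer and Long [3] proved that
$$R_2(\mathcal C)\ge\log_2(4/3)\,R_{EQ}(\mathcal C)$$
for every class. Replacing each auxiliary query by $\lceil\log_2k\rceil$ binary ones shows that $R_{EQ}$ approximates $R_k$ within a factor $O(\log k)$. The main theorem of Klasner and Simon [9, Theorem 2.10] is $R_k(\mathcal C)\ge K_k(\mathcal C)$. They showed that it is tight up to $1+\log_kd$ for the powerset of a $d$-element set.

Neither bound gives the order of magnitude of $R_k$ for all classes and all $k$. In Example 2.5, the query complexity is an arbitrary number $r$, while $K_k\le1$ and the bound through $R_{EQ}$ is $O(r/\log k)$. Our main result closes this gap. For every $\mathcal C$ and every $k\ge2$,
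$$B_k(\mathcal C)\ \le\ R_k(\mathcal C)\ \le\ \gamma_k\,B_k(\mathcal C)+1,\qquad\text{where }\gamma_k<2.73\text{ and }\gamma_k=2+O(1/\log k).\tag{3}$$
By (2), the left inequality contains the theorem of Klasner and Simon. It is proved in Section 2, and the right inequality in Section 3. We also obtain the following results.

1. The lower bound holds for randomized learners. For a suitable oracle and a suitable random target, budget $q$ allows success probability at most $k^{q-B_k(\mathcal C)}$ (Theorem 2.3).

2. For the finer cost measure, the bound is asymptotically exact on all classes simultaneously (Theorems 2.3 and 3.3):
$$B_k(\mathcal C)\le R_k^*(\mathcal C)\le\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)B_k(\mathcal C)+\log_k2 .$$
The limit $2$ of the factor in (3) cannot be lowered (Theorem 3.4).

3. The randomized query complexity of the powerset, for success probability $1/2$, is $\lceil K_k\rceil-1$ or $\lceil K_k\rceil$ (Theorem 3.6).

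4. The minimum of $R_k(\mathcal C)$ over the classes with $R_{EQ}(\mathcal C)=\ell$ is $\alpha_k\ell+O(1)$, uniformly in $k$. In particular, the inequality of Auer and Long is tight up to an additive constant, even for membership queries (Theorem 3.7).

Two things are not improved. For deterministic learners of the powerset, we do not narrow the additive gap left in [9]. For $k=2$, the worst-case factor in (3) equals the factor $2.41$ of Auer and Long, although on individual classes our bound exceeds both earlier bounds by factors arbitrarily close to it.

Several ingredients come from earlier work. Returning the first disagreement along a tree goes back to Littlestone's adversary [10], and appears as an oracle with a fixed target in Braverman et al. [5]. Random counterexamples were studied by Angluin and Dohrn [2]. Simon [12] obtained lower bounds for randomized learners from the cost of halving a version space. Filmus et al. [7] used incomplete trees, with a different weighting, to characterize randomized mistake bounds. Lemma 2.1 is a fractional form of the double counting in [9, Lemma 2.1]. The splitting procedure of Section 3 is close to the notion of irreducibility of Ghazi et al. [8].

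# 2 The General Lower Bound

The adversary of [9] keeps the trace of the version space on one subdomain large. Our adversary draws a target in advance and then follows a tree, using a separate subdomain at each leaf. Subsection 2.1 defines this strategy, Subsection 2.2 analyzes one leaf, and Subsection 2.3 combines the leaves.

## 2.1 Notational Conventions and the Tree Adversary Strategy

We fix the following objects.

- $T$ is a tree attaining the maximum in $B_k(\mathcal C)$.
- For each leaf $v$, $Y_v$ is a subdomain attaining the maximum in (1) for $\mathcal C_v$.
- $\mathcal F_v\subseteq\mathcal C_v$ contains exactly one concept for each member of $\mathcal C_v\sqcap Y_v$. For an inner node $u$, $\mathcal F_u$ is the union of these families over the leaves below $u$.

Thus
$$k^{B_k(\mathcal C)}=\sum_v\frac{\lambda^{|v|}\,|\mathcal F_v|}{N_k(|Y_v|)}.\tag{4}$$

Suppose that the target $C$ reaches the leaf $v$. The oracle maintains a set $Y$, initially $Y_v$, and answers as follows.

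**Rule 1** If the hypothesis $M$ of an EQ does not reach $v$, return the label of the node where the paths of $M$ and $C$ separate.

**Rule 2** If $M$ reaches $v$ and $(M\Delta C)\cap Y\ne\emptyset$, return a uniformly random element of this intersection and delete it from $Y$.

**Rule 3** In all other cases, including auxiliary queries, give a fixed correct answer that depends only on the query and on $C$.

For a deterministic learner, $\sigma(C)$ denotes the probability that it outputs $C$ when $C$ is the target. We argue by induction on the maximal number of queries of the learner. Once the first query is answered, what remains is a learner with fewer queries and a correspondingly smaller budget.

## 2.2 Analysis of a Single Leaf

**Lemma 2.1** *Let $|Y|=m$, $1\le t\le m$ and $a\ge1$. If $s:2^Y\to[0,1]$ satisfies $\sum_D|D|\,s(D)\le a\,m\,\Phi_{t-1}(m-1)$, then $\sum_Ds(D)\le a\,\Phi_t(m)$.*

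**Proof** We have $m\,\Phi_{t-1}(m-1)=\sum_{|D|\le t}|D|$. Hence
$$t\sum_Ds(D)=\sum_D(t-|D|)s(D)+\sum_D|D|s(D)\le\sum_{|D|\le t}(t-|D|)+a\sum_{|D|\le t}|D|\le a\,t\,\Phi_t(m).\qquad\bullet$$

**Lemma 2.2** *Let $v$ be a leaf, and let the oracle start with an arbitrary set $Y$ of size $m$. Let $\mathcal G\subseteq\mathcal C_v$ consist of concepts with pairwise different intersections with $Y$. Then every deterministic learner with budget $q\ge0$ satisfies*
$$\sum_{C\in\mathcal G}\sigma(C)\le U(q,m):=\max_{0\le t\le\min\{q,m\}}k^{q-t}\Phi_t(m),$$
*where $t$ ranges over integers. In particular, the sum is at most $k^qN_k(m)$.*

**Proof** Note that $U(q,m)\ge1$ and that $U$ is increasing in $q$. If $m=0$ or the learner asks no query, the sum is at most $1$. Otherwise consider the first query.

**Case 1** It is an auxiliary query with $j$ answers.

The answers divide $\mathcal G$ into at most $j$ parts. By induction, the sum is at most $j\,U(q-\log_kj,m)\le U(q,m)$.

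**Case 2** It is an EQ whose hypothesis does not reach $v$.

All targets in $\mathcal G$ receive the same counterexample, and $Y$ is unchanged. By induction, the sum is at most $U(q-1,m)$.

**Case 3** It is an EQ whose hypothesis $M$ reaches $v$.

The sets $D_C=(M\Delta C)\cap Y$, for $C\in\mathcal G$, are pairwise different. For $y\in D_C$, let $\sigma_y(C)$ be the success probability after counterexample $y$. By Rule 2,
$$|D_C|\,\sigma(C)=\sum_{y\in D_C}\sigma_y(C),$$
which also holds when $D_C$ is empty. For fixed $y$, the concepts with $y\in D_C$ agree on $y$, so they are pairwise different on $Y\setminus\{y\}$. Induction gives
$$\sum_{C\in\mathcal G}|D_C|\,\sigma(C)\le m\,U(q-1,m-1)=k^{q-t}\,m\,\Phi_{t-1}(m-1)$$
for some $1\le t\le\min\{q,m\}$. Apply Lemma 2.1 with $a=k^{q-t}$, $s(D_C)=\sigma(C)$, and $s=0$ elsewhere. It bounds the sum by $k^{q-t}\Phi_t(m)\le U(q,m)$. •

## 2.3 Derivation of the General Lower Bound

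The discount $\lambda=k/(k+1)$ is chosen because, for every integer $h\ge0$,
$$\frac1k\sum_{i=1}^h\lambda^i+\lambda^h=1.\tag{5}$$

**Theorem 2.3** *For every $\mathcal C$ and $k\ge2$, there are a distribution on targets and a truthful oracle against which every randomized learner with budget $q$ succeeds with probability at most $k^{q-B_k(\mathcal C)}$. In particular,*
$$R_k(\mathcal C)\ge R_k^*(\mathcal C)\ge B_k(\mathcal C).$$

**Proof** We use the oracle of Subsection 2.1. For a deterministic learner with budget $q$ and a node $u$ of $T$, put
$$S(u)=\sum_v\frac{\lambda^{|v|-|u|}}{N_k(|Y_v|)}\sum_{C\in\mathcal F_v}\sigma(C),$$
where $v$ ranges over the leaves of the subtree at $u$. We claim that $S(u)\le k^q$ for all learners and all nodes.

For a leaf, this is Lemma 2.2. If the learner asks no query, at most one $\sigma(C)$ is nonzero, so $S(u)\le1$. Now let $u$ be an inner node and consider the first query.

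**Case 1** It is an auxiliary query with $j$ answers.

For each answer, the induction hypothesis bounds the contribution of the targets receiving that answer by $k^{q-\log_kj}$. Hence $S(u)\le k^q$.

**Case 2** It is an EQ whose hypothesis does not reach $u$.

By Rule 1, all targets in $\mathcal F_u$ receive the same counterexample, and the oracle's set is unchanged. Hence $S(u)\le k^{q-1}$.

**Case 3** It is an EQ whose hypothesis reaches $u$.

Let the path of the hypothesis continue for $h$ steps from $u$ to the leaf $v$. For $1\le i\le h$, let $u_i$ be the sibling of the node entered in step $i$. Then
$$S(u)=\sum_{i=1}^h\lambda^iS(u_i)+\lambda^hS(v).$$
The hypothesis does not reach $u_i$, so the argument of Case 2 gives $S(u_i)\le k^{q-1}$, whether or not $u_i$ is a leaf. Lemma 2.2, applied to the whole learner, gives $S(v)\le k^q$. By (5), $S(u)\le k^q$. This proves the claim.

Now choose $C\in\mathcal F_v$ as the target with probability $k^{-B_k(\mathcal C)}\lambda^{|v|}/N_k(|Y_v|)$. By (4), these numbers sum to $1$. A deterministic learner succeeds with probability $k^{-B_k(\mathcal C)}S(\text{root})\le k^{q-B_k(\mathcal C)}$. Neither the distribution nor the oracle depends on the learner, so averaging extends the bound to randomized learners. An exact learner succeeds with probability $1$, which forces $q\ge B_k(\mathcal C)$. •

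**Corollary 2.4**
$$R_k(\mathcal C)\ge B_k(\mathcal C)\ge\max_m\Big(\log_k\tau_{\mathcal C}(m)-m\log_k\frac{k+1}k\Big)\ge\alpha_k\,R_{EQ}(\mathcal C).$$

**Proof** Use (2) and $W_k(\mathcal C)\ge\lambda^m\tau_{\mathcal C}(m)$. For $m=R_{EQ}(\mathcal C)$ we have $\tau_{\mathcal C}(m)=2^m$. •

For $k=2$, the last expression is the bound of Auer and Long. The next example shows how much can be gained over both earlier bounds.

**Example 2.5** Let $X$ be the set of nonempty words of length at most $r$ over $[N]=\{1,\dots,N\}$, where $N>1+(k+1)\ln(2r)$. For each word of length $r$, let $\mathcal C$ contain the set of its nonempty prefixes.

This class has VC-dimension $1$, so $\Phi_{\mathcal C}(m)\le\Phi_1(m)$ and $K_k(\mathcal C)\le1$. Also $R_{EQ}(\mathcal C)\le r$, because every counterexample to the set of known prefixes reveals a longer prefix.

Consider the tree which, given a known prefix $u$, tests $u1,\dots,u(N-1)$ until the next letter is determined, and then repeats this. It yields
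$$W_k(\mathcal C)\ge\big(k-(k-1)\lambda^{N-1}\big)^r\ge k^r(1-r\lambda^{N-1})>k^{r-1}.$$
Thus $\lceil B_k(\mathcal C)\rceil=R_k(\mathcal C)=r$, and the new bound gives the exact value. The bound through $R_{EQ}$ gives only $\alpha_kr$, which is about $0.415\,r$ for $k=2$ and less than $r/\log_2k$ in general.

# 3 Tightness of the General Lower Bound

We first construct learners for arbitrary classes, using $W=W_k$ as a measure of progress. By (2), an upper bound in terms of $\log_kW$ is also one in terms of $B_k$. We then examine the constants, and finally give two cases of tightness up to an additive constant.

## 3.1 A Technical Lemma

We have $W(\mathcal V)\ge1$ for nonempty $\mathcal V$, with equality for singletons. If $\mathcal V$ shatters a tree, we can attach an optimal tree for $\mathcal V_v$ to each leaf $v$. This shows that
$$W(\mathcal V)\ge\sum_v\lambda^{|v|}\,W(\mathcal V_v).\tag{6}$$
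The two *sides* of $\mathcal V$ at an instance $x$ are $\{C\in\mathcal V\mid x\in C\}$ and $\{C\in\mathcal V\mid x\notin C\}$. Since hypotheses are unrestricted, the learner can prescribe, separately for each $x$, which side remains if $x$ is the counterexample.

**Lemma 3.1** *Every tree with $n+1$ leaves satisfies $\sum_v\lambda^{|v|}\ge k-(k-1)\lambda^n$.*

**Proof** For $n=0$, both sides equal $1$. A tree with $n+1\ge2$ leaves arises from one with $n$ leaves by splitting a leaf of depth at most $n-1$. This increases the sum by at least $(2\lambda-1)\lambda^{n-1}=(k-1)(\lambda^{n-1}-\lambda^n)$. •

## 3.2 Upper Bounds for Every Concept Class

Put
$$A_k=k-(k-1)\lambda^k,\qquad\gamma_k=\min\Big\{\frac{\ln k}{\ln(2\lambda)},\ \frac{2\ln k}{\ln A_k}\Big\}.$$
For $k=2,\dots,6$, direct evaluation bounds $\gamma_k$ by $2.41$, $2.71$, $2.721$, $2.64$ and $2.58$, respectively. For $k\ge7$ we have $\lambda^k<0.4$, so $\gamma_k\le2\ln k/\ln(0.6k)<2.72$. Thus $\gamma_k<2.73$ for all $k$, and $\gamma_k=2+O(1/\log k)$. The next theorem completes the proof of (3).

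**Theorem 3.2** *Every class satisfies $R_k(\mathcal C)\le\gamma_k\log_kW(\mathcal C)+1$.*

**Proof** We give one learner for each term in $\gamma_k$.

The first learner uses only EQs, and at each instance prescribes the side with the smaller value of $W$. By (6), every counterexample divides $W$ by at least $2\lambda$. A query is needed only if $|\mathcal V|\ge2$, and then $W(\mathcal V)\ge2\lambda$. So at most $\ln W(\mathcal C)/\ln(2\lambda)$ queries are asked.

The second learner works in rounds while $W(\mathcal V)\ge A_k$. Call a subclass *heavy* if its value of $W$ exceeds $W(\mathcal V)/A_k$. Starting from a single leaf, grow a tree by splitting a leaf $v$ whenever some instance has two heavy sides in $\mathcal V_v$.

The tree never reaches $k+1$ leaves. If it did, (6) and Lemma 3.1 would give $W(\mathcal V)>A_k\cdot W(\mathcal V)/A_k$. Hence one auxiliary query determines the leaf $v$ of the target. At every instance, $\mathcal V_v$ has a side that is not heavy. One EQ prescribing these sides either finishes the task or leaves a version space with $W\le W(\mathcal V)/A_k$.

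There are therefore at most $\ln W(\mathcal C)/\ln A_k$ rounds of two queries. A class with more than $k$ concepts shatters a tree with $k+1$ leaves, so it has $W\ge A_k$. After the last round, at most $k$ concepts remain, and one more query suffices. •

The second learner may spend a full auxiliary query on very few leaves. Under the finer cost measure, this loss disappears.

**Theorem 3.3** *Let $1<a<k$ and*
$$\eta=\max\Big\{\frac a{a-1},\ \frac{\ln(2k)}{\ln(k/a)}\Big\}.$$
*Every class satisfies $R_k^*(\mathcal C)\le\eta\log_kW(\mathcal C)+\log_k2$. For $k\ge3$, the choice $a=\ln k$ gives $\eta=1+O(\log\log k/\log k)$.*

**Proof** In a round that starts with version space $\mathcal V$, grow a tree as follows. Split a leaf $u$ whenever some instance has two sides in $\mathcal V_u$ that both satisfy $W\ge(a/k)W(\mathcal V_u)$. By (6) and $\lambda\ge e^{-1/k}$, each child $u'$ then satisfies
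$$\frac{W(\mathcal V_{u'})}{W(\mathcal V_u)}\le\frac1\lambda-\frac ak=1-\frac{a-1}k\le\lambda^{a-1}.$$
For a leaf $v$ of the final tree, put $\rho_v=W(\mathcal V_v)/W(\mathcal V)$. Then $\rho_v^{1/(a-1)}\le\lambda^{|v|}$, and (6) gives
$$\sum_v\rho_v^{a/(a-1)}\le\sum_v\lambda^{|v|}\rho_v\le1.$$
By Kraft's inequality, the leaves have a binary prefix code with lengths $\lceil\frac a{a-1}\log_2(1/\rho_v)\rceil$. The learner asks for the codeword of the target's leaf $v$ bit by bit. This costs at most $\eta\log_k(1/\rho_v)+\log_k2$.

If $|\mathcal V_v|=1$, learning is complete. Otherwise the learner asks an EQ which prescribes, at each instance, a side with $W<(a/k)W(\mathcal V_v)$. The next version space $\mathcal V'$ satisfies $W(\mathcal V')<(a/k)W(\mathcal V_v)$. This includes the answer "YES", because some prescribed side is nonempty and so has $W\ge1$. Such a round costs at most
$$\eta\log_k\frac1{\rho_v}+\log_k(2k)\le\eta\Big(\log_k\frac1{\rho_v}+\log_k\frac ka\Big)\le\eta\log_k\frac{W(\mathcal V)}{W(\mathcal V')}.$$
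The bounds telescope. Only a final round without an EQ contributes the additional $\log_k2$. •

## 3.3 Optimality of the Constants

**Theorem 3.4** *For all $k\ge2$ and $r\ge1$, there is a class with*
$$R_k(\mathcal C)\ge2r\qquad\text{and}\qquad B_k(\mathcal C)\le R_k^*(\mathcal C)\le(1+\log_k2)\,r .$$

**Proof** Let $N=2k^{2r}$. The instances are the pairs $(u,e)$, where $u$ is a word over $[N]$ of length less than $r$ and $e$ is a set of two letters. For $w\in[N]^r$, the concept $C_w$ contains $(u,e)$ if and only if $ua$ is a prefix of $w$ for some $a\in e$. Different words give different concepts, and we identify the two.

A learner who knows a proper prefix $u$ of the target knows the labels of all $(u',e)$ with $|u'|<|u|$. It proposes these labels and labels all other instances negative. A counterexample is then a positive instance $(u',e)$ with $|u'|\ge|u|$, and one binary query determines the letter following $u'$. This proves the bound on $R_k^*$.

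For the lower bound, define an *$n$-bush of height $j$ with stem $u$*, where $|u|=r-j$, recursively. For $j=0$ it is $\{u\}$. For $j\ge1$ it is a union of $n$-bushes of height $j-1$ with stems $ua$, for $n$ different letters $a$. Induction and the pigeon-hole principle show that, if a $kn$-bush is covered by $k$ sets, one of them contains an $n$-bush with the same stem.

A version space has *type* $(2j,n)$ if it contains an $n$-bush of height $j$. It has type $(2j+1,n)$ if it contains two such bushes with stems $ua\ne ub$. For $i\ge1$ and $n\ge2$, type $(i,n)$ implies type $(i-1,n)$. We claim that, from type $(i,kn)$, every query has an answer that leaves type $(i-1,n)$.

For an auxiliary query, apply the covering property to one bush of height $\lfloor i/2\rfloor$. For an EQ, it suffices to find an instance whose two sides both have type $(i-1,n)$.

- If $i$ is odd, with stems $ua$ and $ub$, take $(u,\{a,c\})$ with $c\notin\{a,b\}$.
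- If $i$ is even, with stem $u$, take $(u,e)$, where $e$ consists of two of the $kn\ge4$ letters that follow $u$ in the bush.

The whole class has type $(2r,N)$. After $2r-1$ queries the adversary still retains type $(1,2k)$, and hence at least two concepts. •

**Example 3.5** The constant $\gamma_2=1/\log_2(4/3)$ is optimal as well. Let $\mathcal C$ be a chain of $2^r$ nested sets. Against any query, the adversary can keep half of the version space, rounded down. So $R_2(\mathcal C)\ge r$.

Every nonempty subclass has $K_2\le1$. A shattered tree has at most $2^r$ leaves and satisfies $\sum_v2^{-|v|}=1$, so concavity gives $\sum_v(2/3)^{|v|}\le(4/3)^r$. Thus $B_2(\mathcal C)\le r\log_2(4/3)+1$.

## 3.4 Tightness up to an Additive Constant

For randomized learners, the covering strategy of [11, 9] can be used without its logarithmic overhead.

**Theorem 3.6** *Let $\mathcal C=2^X$ and $K=K_k(\mathcal C)$. For every integer $q\ge K$, some randomized learner uses at most $q$ queries, each an EQ or an auxiliary query with at most $k$ answers, and succeeds on every target with probability at least $1-\exp(-k^{q-K})$. The optimal number of queries for success probability $1/2$ is $\lceil K\rceil-1$ or $\lceil K\rceil$.*

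**Proof** Let $d=|X|$, and let $t$ attain the maximum in $N_k(d)$. By (1), $K\ge t+\log_k(2^d/\Phi_t(d))\ge t$.

The learner draws $k^{q-t}$ independent uniform subsets of $X$ and spends $q-t$ auxiliary queries on the index of one nearest to the target in Hamming distance. It then corrects this set with at most $t$ EQs. It can fail only if all the drawn sets have distance more than $t$ from the target. This has probability
$$\big(1-\Phi_t(d)2^{-d}\big)^{k^{q-t}}\le\exp(-k^{q-K}).$$
So $\lceil K\rceil$ queries give success probability at least $1-1/e$. By Theorem 2.3, success probability $1/2$ requires $q\ge K-\log_k2\ge K-1$. •

At the other extreme, the special case of a complete tree is tight for deterministic learners.

**Theorem 3.7** *For all $k\ge2$ and $\ell\ge1$, there is a class with $R_{EQ}(\mathcal C)=\ell$ and*
$$\alpha_k\ell\le R_k(\mathcal C)\le\lceil\alpha_k\ell\rceil+30 .$$
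*For $k=2$, the same holds with $R_{EQ,MQ}$ in place of $R_2$.*

The construction is deferred to Appendix A.

Theorem 3.7 also explains why one cannot simply replace $\Phi_{\mathcal C}$ by $\tau_{\mathcal C}$ in (1). If $Z$ is binomial with parameters $\ell$ and $1/(k+1)$, then
$$\lambda^\ell k^{-t}\Phi_t(\ell)=\sum_{i\le t}k^{i-t}\Pr[Z=i]\le2\max_i\Pr[Z=i]=O_k(\ell^{-1/2}).$$
The modified formula would therefore claim $R_k(\mathcal C)\ge\alpha_k\ell+\frac12\log_k\ell-O_k(1)$ whenever $R_{EQ}(\mathcal C)=\ell$. By Theorem 3.7, this is false for every fixed $k$ and large $\ell$.

# A Proof of Theorem 3.7

The lower bound is Corollary 2.4. For the upper bound we analyze a process with tokens and then turn the tokens into concept classes. The process resembles the chip process for the pathological liar game (see Cooper and Ellis [6]). The difference is that a token which loses rank may split, and these splits correspond to auxiliary queries asked between EQs.

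Write $\alpha=\alpha_k$, $p=1/(k+1)$ and $q=\lceil\alpha\ell\rceil+30$, and put
$$f(n)=\lceil1.1\,pn\rceil+10,\qquad g(n)=1.2\,pn+21 .$$
We shall use
$$k^{1.2p-\alpha}\le0.99.\tag{7}$$
For $k=2$, the left side is $\frac34\cdot2^{0.4}<0.99$. For $k\ge3$, it is at most $\frac23e^{0.336}<0.94$, because $p\ln k\le0.28$. In particular, $q\ge f(\ell)$.

Level $\ell$ has $k^{q-f(\ell)}$ tokens of *rank* $f(\ell)$. Level $n-1$ is obtained from level $n$ in three steps.

1. Tokens of equal rank are paired. At most one token of each rank stays unpaired, and it has no offspring.
2. A pair of rank $r$ produces one token of rank $r$ and $k^{r-1-r'}$ tokens of rank $r'=\min\{r-1,f(n-1)\}$.
3. Offspring whose rank lies outside $[0,g(n-1)]$ are discarded.

**Claim A.1** *Level $0$ contains a token.*

**Proof of the Claim** Give a token of rank $r$ at level $n$ the weight $k^{r-\alpha n}$. The total weight at level $\ell$ is at least $k^{30}$. Since $k^\alpha=2\lambda$, a pair passes the fraction $1-p$ of its weight to rank $r$ and the fraction $p$ to rank $r'$.

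Weight therefore moves like the following Markov chain. Let $\xi_1,\dots,\xi_\ell$ be independent bits with $\Pr[\xi_n=1]=p$. Put $r_\ell=f(\ell)$ and
$$r_{n-1}=\begin{cases}r_n&\text{if }\xi_n=0,\\ \min\{r_n-1,f(n-1)\}&\text{if }\xi_n=1.\end{cases}$$
Let $\pi$ be the probability that $0\le r_n\le g(n)$ for all $n$. By linearity, the weight at level $0$ is at least $\pi k^{30}$ minus the total weight of all unpaired tokens. By (7), the latter is at most
$$\sum_{n\ge1}2k^{g(n)-\alpha n}\le2k^{21}\sum_{n\ge1}0.99^n=198\,k^{21}.$$
Since $k^{30}\ge512\,k^{21}$, it suffices to show that $\pi\ge1/2$.

Suppose first that some rank is negative, so that $r_0<0$. Let $n$ be the smallest level with $r_n=f(n)$, and put $S_n=\xi_1+\dots+\xi_n$. Then $r_0=f(n)-S_n$, so $S_n>1.1\,pn+10$. The sequence $\exp(0.1(S_n-1.1\,pn))$ is a nonnegative supermartingale starting at $1$, because $1+p(e^{0.1}-1)\le e^{0.11p}$. By the maximal inequality, it exceeds $e$ with probability at most $1/e$.

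Suppose next that $r_n>g(n)$ for some $n$, and take the smallest such $n$. Then $n=0$ or $\xi_n=1$. Let $G\le\ell-n$ be maximal with $\xi_{n+1}=\dots=\xi_{n+G}=0$. We have
$$g(n)<r_n=r_{n+G}\le f(n+G)\le1.1\,p(n+G)+11,$$
so $pG>pn/11+9$. For fixed $n$, this inequality is independent of $\xi_n$ and has probability at most $e^{-pn/11-9}$. Summing over $n$ gives at most
$$e^{-9}\Big(1+\sum_{n\ge1}p\,e^{-pn/11}\Big)\le12\,e^{-9}.$$
Thus $\pi\ge1-e^{-1}-12e^{-9}>1/2$. •

For the construction, set $R_k(\emptyset)=-\infty$. A *piece of rank $r\ge0$* is a pair $(\mathcal A,H)$, consisting of a possibly empty class and a hypothesis, such that
$$R_k(\{A\in\mathcal A\mid x\in A\Delta H\})\le r-1\qquad\text{for every instance }x.$$
This implies $R_k(\mathcal A)\le r$. For $r\ge1$ the learner starts with the hypothesis $H$, and for $r=0$ we have $\mathcal A\subseteq\{H\}$.

**Claim A.2** *For each $0\le n\le\ell$, there is a finite domain $X_n$ on which every token of level $n$ can be assigned a piece of its rank, so that the union of their classes shatters a complete tree of depth $n$.*

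**Proof of the Claim** Let $X_0=\emptyset$, and assign $(\{\emptyset\},\emptyset)$ to each token of level $0$. The union is nonempty by Claim A.1.

For $n\ge1$, let $X_n$ consist of a new instance $z$ and two copies of $X_{n-1}$. Write its subsets as triples $(b,C_0,C_1)$, where the bit $b$ records membership of $z$. Unpaired tokens and discarded offspring receive the piece $(\emptyset,\emptyset)$.

Consider a pair of rank $r$. Let $(\mathcal A,H)$ be the piece of its offspring of rank $r$, and let $\mathcal B$ be the union of the classes of its other offspring. Then $R_k(\mathcal B)\le r-1$, since $r-1-r'$ auxiliary queries select a class containing the target and $r'$ further queries learn it.

Assign to the first token of the pair the hypothesis $(0,H,\emptyset)$ and the class
$$\{(0,A,\emptyset)\mid A\in\mathcal A\}\cup\{(1,H,B)\mid B\in\mathcal B\}.$$
A counterexample $x$ in the first copy leaves $\{A\in\mathcal A\mid x\in A\Delta H\}$, padded with constant labels. Any other counterexample leaves a subset of $\mathcal B$, again padded with constant labels. So this is a piece of rank $r$. Symmetrically, assign to the second token the hypothesis $(1,\emptyset,H)$ and the class
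$$\{(1,\emptyset,A)\mid A\in\mathcal A\}\cup\{(0,B,H)\mid B\in\mathcal B\}.$$

Every token of level $n-1$ is the offspring of a pair. Hence, for each $b\in\{0,1\}$, every concept of level $n-1$ occurs as the component $C_b$ of a concept with first component $b$. Placing $z$ above the two copies of the previous tree gives a shattered complete tree of depth $n$. •

At level $\ell$, the learner selects a piece containing the target with $q-f(\ell)$ auxiliary queries and learns it with $f(\ell)$ further queries. Let $\mathcal C$ contain one concept for each leaf of the shattered tree. Then $R_k(\mathcal C)\le q$. Since $\mathcal C$ has $2^\ell$ concepts and shatters a complete tree of depth $\ell$, we have $R_{EQ}(\mathcal C)=\ell$.

Finally, let $k=2$ and define pieces using $R_{EQ,MQ}$. Auxiliary queries were used only to select one of $2^j$ classes, either inside a union $\mathcal B$ or at level $\ell$. Before forming such a union, add $j$ new instances to the domain. Let the concepts of the $i$-th class spell $i$ in binary on them, for $0\le i<2^j$, and let all other concepts and all retained hypotheses $H$ exclude them. The selection can now be made with $j$ membership queries. The pieces $(\mathcal A,H)$ and the shattered trees are unaffected, so the same induction gives $R_{EQ,MQ}(\mathcal C)\le q$. •

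# References

[1] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] Dana Angluin and Tyler Dohrn. The power of random counterexamples. In *Proceedings of the 28th International Conference on Algorithmic Learning Theory*, 2017.

[3] Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.

[4] Siddharth Bhaskar. Thicket density. arXiv:1702.03956, 2017.

[5] Mark Braverman, Roi Livni, Yishay Mansour, Shay Moran, and Kobbi Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[6] Joshua N. Cooper and Robert B. Ellis. Linearly bounded liars, adaptive covering codes, and deterministic random walks. arXiv:0909.0029, 2009.

[7] Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. Optimal prediction using expert advice and randomized Littlestone dimension. arXiv:2302.13849, 2023.

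[8] Badih Ghazi, Noah Golowich, Ravi Kumar, and Pasin Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. arXiv:2012.03893, 2020.

[9] Norbert Klasner and Hans Ulrich Simon. General lower bounds on the query complexity within the exact learning model. Ruhr-Universität Bochum, version of September 17, 1998.

[10] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[11] Wolfgang Maass and György Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

[12] Hans Ulrich Simon. How many queries are needed to learn one bit of information? In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, 2001.
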